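\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\normF}[1]{\lVert#1\rVert_{\mathsf F}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\uu}{\bm u}
\newcommand{\Ou}{O(\bm u)}
\newcommand{\At}{\tilde A}
\newcommand{\bt}{\tilde b}
\newcommand{\fov}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Stability of sketched GMRES without the basis condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
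Burke, Carson and Ma bound the backward error of sketched GMRES by $\Ou$ times the condition number of the Krylov basis, where $\uu$ is the unit roundoff. Their bound holds at one iteration, whose existence is assumed and at which the basis must have full numerical rank. We remove these hypotheses and the condition number. For an arbitrary basis we prove a residual bound at every iteration. It is optimal up to polynomial factors once the small least squares problem is damped at the roundoff level. For the truncated Arnoldi process we then prove bounds in which the basis does not appear. With truncation size two, damped sketched GMRES is backward stable whenever the symmetric part of the matrix is positive definite with condition number below $4$, however large the skew-symmetric part is. With truncation size one, it is backward stable whenever a positive definite symmetric part dominates the skew-symmetric part. Both thresholds are sharp. For the undamped method we prove a comparison with exact GMRES for every nonsingular matrix, and deduce a stability result for restarting.
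\end{abstract}

\section{Introduction}

This paper concerns the accuracy that sketched GMRES (sGMRES)~\cite{NT} attains in floating-point arithmetic for a nonsingular linear system
\[
Ax=b,\qquad A\in\mathbb R^{n\times n},\quad b\ne0 .
\]

In $m$ iterations, GMRES~\cite{SS} spends $O(nm^2)$ operations on orthogonalizing its Krylov basis, and in return it is backward stable~\cite{PRS,BHMV}. Sketched GMRES orthogonalizes each vector against only $t$ predecessors and solves a randomly sketched least squares problem. The condition number of the resulting basis $B$ often grows exponentially.

Burke, Carson and Ma~\cite{BCM} analyzed the method with left and right preconditioners $M_L$ and $M_R$. Put $Z=M_R^{-1}B$. Their main result \cite[Theorem~1]{BCM} assumes that there is a \emph{key dimension} $k$, at which $M_L^{-1}b$ lies numerically in the range of $M_L^{-1}A\hat Z_{1:k}$ while this matrix and $\hat Z_{1:k}$ still have full numerical rank. For a sketch of distortion $\epsilon$ it concludes that
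\begin{equation}\label{eq:BCM}
\norm{b-A\hat x^{(k)}}\le\frac{1+\epsilon}{1-\epsilon}\,\Ou\,\kappa(M_L)\bigl(\kappa(\hat Z_{1:k})\normF A\norm{\hat x^{(k)}}+\norm b\bigr).
\end{equation}
Their Lemma~2 refines this, under the same hypotheses, using the norm of the computed coefficient vector. Neither result says for which matrices a key dimension exists. Neither applies to a numerically singular basis, although sGMRES often keeps converging in that regime~\cite{GS,BCM}. Other work keeps the condition number under control by changing the orthogonalization~\cite{BG,GS} or by ending the cycle early~\cite{NT,GP}. The survey~\cite{EKN} likewise makes the success of sGMRES conditional on such control.

We prove bounds that need no key dimension and no assumption on the condition number.
\begin{itemize}
\item Theorem~\ref{thm:any} holds for any basis at every iteration, and recovers~\eqref{eq:BCM}. It bounds the residual by the best tradeoff between residual and coefficient size that the basis offers. It contains one factor that the error model of~\cite{BCM} cannot control. Damping the small least squares problem at the roundoff level removes that factor.
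\item Theorem~\ref{thm:apriori} replaces the condition number of a truncated Arnoldi basis by the size of a polynomial of our choice on a set determined by the preconditioned matrix alone.
\item Theorem~\ref{thm:stable} deduces that a single cycle of damped sGMRES is backward stable on four classes of matrices. Two of the four thresholds are exactly sharp, and a third is sharp up to a factor $\log\log(1/\uu)$.
\item Theorem~\ref{thm:plain} compares the undamped method, stopped when its sketch becomes numerically singular, with exact GMRES for every nonsingular matrix.
\end{itemize}

Several ideas are borrowed. That regularized least squares in a redundant basis competes with every approximation having small coefficients is known from frame approximation; see \cite{AH} and \cite[Theorem~4.4]{HH}. Theorem~\ref{thm:any}(ii) carries that principle over to sGMRES. Tikhonov terms also appear in sketched Krylov methods for ill-posed problems~\cite{CG}. Enclosing the spectrum of the projected matrix and then comparing with polynomials is the classical approach to the symmetric Lanczos process in finite precision~\cite{Paige,DK,MMS}. Theorem~\ref{thm:plain} is modeled on the fact that modified Gram--Schmidt GMRES loses linear independence only after it has converged~\cite{GRS,PRS}. The main new tool is Lemma~\ref{lem:fov}, an enclosure for the truncated Hessenberg matrix of a nonsymmetric problem. The comparisons of truncated methods with GMRES in \cite{SW,SiSz} depend instead on the quality of the basis.

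We write $X_j$ for the $j$-th column of $X$ and $X_{1:k}$ for its first $k$ columns. Hats mark computed quantities. The norm $\norm\cdot$ is the $2$-norm, and $\kappa$ is the associated condition number. The symbol $\Ou$ stands for a quantity bounded by $c(n,m)\uu$, where the polynomial $c$ does not depend on $A$, $b$, $t$ or the basis. The backward error of $\hat x$ is $\norm{b-A\hat x}/(\normF A\norm{\hat x}+\norm b)$.

Sections~\ref{sec:gmres} and~\ref{sec:sgmres} describe the methods. Section~\ref{sec:any} treats arbitrary bases, Section~\ref{sec:trunc} the truncated Arnoldi process, and Section~\ref{sec:restart} stopping and restarting. Section~\ref{sec:example} proves sharpness.

\section{Preconditioned GMRES}\label{sec:gmres}

We take the initial guess to be zero and put
\[
\At=M_L^{-1}AM_R^{-1},\qquad \bt=M_L^{-1}b,\qquad \At_\pm=\tfrac12(\At\pm\At^\top).
\]
In exact arithmetic, the preconditioned GMRES residual after $j$ iterations has norm
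\[
\norm{r_G^{(j)}}=\min\{\norm{p(\At)\bt}:\ \deg p\le j,\ p(0)=1\}.
\]

The field of values $\fov(X)=\{v^*Xv:\norm v=1\}$ of a square matrix is convex. Crouzeix and Palencia~\cite{CP} proved that every polynomial $f$ satisfies
\begin{equation}\label{eq:CP}
\norm{f(X)}\le(1+\sqrt2)\max_{\fov(X)}|f|.
\end{equation}

Let $n_0$ be the dimension of the full Krylov space of $\At$ and $\bt$. For $0\le i\le n_0$, the Arnoldi polynomial $\pi_i$ is the real monic polynomial of degree $i$ that minimizes $\norm{\pi_i(\At)\bt}$. The vectors $\pi_i(\At)\bt$ are mutually orthogonal, and $\pi_{n_0}(\At)\bt=0$. The zeros of $\pi_i$ are Ritz values, so they lie in $\fov(\At)$.

\section{Preconditioned sketched GMRES}\label{sec:sgmres}

A matrix $S\in\mathbb R^{s\times n}$ is an $\epsilon$-embedding of a subspace, with $0\le\epsilon<1$, if
\[
(1-\epsilon)\norm v^2\le\norm{Sv}^2\le(1+\epsilon)\norm v^2
\]
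for all $v$ in that subspace. We write $\gamma=\sqrt{(1+\epsilon)/(1-\epsilon)}$.

\begin{algorithm}[H]
\caption{Preconditioned sGMRES with damping parameter $\mu\ge0$}\label{alg}
\begin{algorithmic}[1]
\STATE $g\gets S\bt$ and $B_1\gets\bt/\norm\bt$.
\FOR{$k=1:m$}
\STATE $Z_k\gets M_R^{-1}B_k$, \ $W_k\gets M_L^{-1}AZ_k$, \ $C_k\gets SW_k$.
\STATE Generate $B_{k+1}$ from $W_k$.
\STATE Update the QR factorization of $\bmat{C_{1:k}\\ \mu I}$.
\STATE When required, compute the minimizer $y^{(k)}$ of $\norm{g-C_{1:k}y}^2+\mu^2\norm y^2$ and set $x^{(k)}\gets Z_{1:k}y^{(k)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $\mu=0$ the extra rows are omitted, and Algorithm~\ref{alg} is the method of~\cite{NT,BCM}. Damping adds one row to the small problem per iteration and no work on vectors of length $n$. The \emph{truncated Arnoldi process} of size $t\ge1$ obtains $B_{k+1}$ by orthogonalizing $W_k$ against the last $t$ basis vectors and normalizing.

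\section{Backward stability for an arbitrary basis}\label{sec:any}

We use the error model of \cite[Section~4]{BCM}, which follows~\cite{BHMV}, and divide it into the same three steps. Fix
\[
N\ge\norm{M_L^{-1}}\normF A\normF{\hat Z_{1:m}},\qquad \beta=\norm{M_L^{-1}}\norm b .
\]

\paragraph{Step 1: Products with the matrix}
We assume that
\begin{equation}\label{eq:A1}
\normF{\hat W_{1:m}-M_L^{-1}A\hat Z_{1:m}}\le\eps_WN,\qquad \norm{\hat b-\bt}\le\eps_b\beta .
\end{equation}

\paragraph{Step 2: The sketched problem}
We assume that $S$ is an $\epsilon$-embedding of the range of $[\hat b,\hat W_{1:m}]$. For truncated Arnoldi this range does not depend on $S$, so a standard random embedding has this property with high probability. Everything below is deterministic on that event. The sketches satisfy
\begin{equation}\label{eq:A2}
\norm{\hat C_j-S\hat W_j}\le\eps_S\norm{S\hat W_j},\qquad \norm{\hat g-S\hat b}\le\eps_S\norm{S\hat b}.
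\end{equation}
The solver is columnwise backward stable, as in \cite[Theorem~20.3]{Higham}. That is, $\hat y^{(k)}$ minimizes $\norm{\tilde g-\tilde Cy}$ for some $\tilde g$ and $\tilde C$ with
\begin{equation}\label{eq:A3}
\norm{([\tilde g,\tilde C]-X)e_j}\le\eps_{sls}\norm{Xe_j}\quad(j\le k+1),\qquad X=\bmat{\hat g&\hat C_{1:k}\\0&\mu I}.
\end{equation}

\paragraph{Step 3: Forming the iterate}
We assume that
\begin{equation}\label{eq:A4}
\hat x^{(k)}=\hat Z_{1:k}\hat y^{(k)}+\Delta x,\qquad \norm{\Delta x}\le\eps_x\norm{\hat Z_{1:k}}\norm{\hat y^{(k)}}.
\end{equation}

These assumptions remain in force throughout the paper. Let $\eps_0=\eps_W+\eps_b+\eps_S+\eps_{sls}+\eps_x$. We suppose that $\eps_0=\Ou$, $\eps_x\ge\uu$ and $\sqrt m\,\eps_0\le1/100$. Put $\lambda=2\eps_0N$, $\eta=2\eps_0\beta$ and $r(y)=M_L^{-1}(b-A\hat Z_{1:k}y)$. The central quantity is
\begin{equation}\label{eq:rho}
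\rho_k=\min_{y\in\mathbb R^k}\bigl(\norm{r(y)}+\lambda\norm y\bigr)+\eta .
\end{equation}
It is nonincreasing in $k$, starting from $\rho_0=\norm\bt+\eta$. By \emph{damped sGMRES} we mean the choice $\mu=2\lambda$.

\begin{lemma}\label{lem:compare}
Let $0\le\mu\le2\lambda$ and $k\le m$. Then $\smin(\tilde C)\ge\mu-\lambda$, and every $y\in\mathbb R^k$ satisfies
\begin{align}
\norm{\tilde g-\tilde Cy}&\le\sqrt{1+\epsilon}\,\bigl(\norm{r(y)}+\lambda\norm y+\eta\bigr)+\mu\norm y,\label{eq:up}\\
\norm{r(y)}+\eps_xN\norm y&\le\bigl(\norm{\tilde g-\tilde Cy}+\lambda\norm y+\eta\bigr)/\sqrt{1-\epsilon}.\label{eq:down}
\end{align}
\end{lemma}

\begin{proof}
By~\eqref{eq:A1}, $\normF{S\hat W_{1:k}}\le1.01\sqrt2\,N$ and $\norm{S\hat b}\le1.01\sqrt2\,\beta$. Also $\eps_{sls}\sqrt k\,\mu\le0.04\,\eps_0N$. Hence \eqref{eq:A2} and~\eqref{eq:A3} give
\[
\left\lVert\tilde C-\bmat{S\hat W_{1:k}\\ \mu I}\right\rVert\le\bigl(1.5(\eps_S+\eps_{sls})+0.04\,\eps_0\bigr)N,\qquad
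\left\lVert\tilde g-\bmat{S\hat b\\0}\right\rVert\le1.5(\eps_S+\eps_{sls})\beta .
\]
The first bound is at most $\lambda-(\eps_W+\eps_x)N$, which proves the claim on $\smin(\tilde C)$. The second is at most $\eta-\eps_b\beta$. By~\eqref{eq:A1}, the vector $\hat b-\hat W_{1:k}y$ differs from $r(y)$ by at most $\eps_WN\norm y+\eps_b\beta$. Applying the two embedding inequalities to this vector and adding the errors gives \eqref{eq:up} and~\eqref{eq:down}.
\end{proof}

\begin{theorem}\label{thm:any}
The following hold for every basis and every $k\le m$.
\begin{enumerate}
\item[(i)] Let $\mu=0$ and $\chi_k=\lambda/\smin(\tilde C)\in(0,\infty]$. Then $\lambda\norm{\hat y^{(k)}}\le(1+\sqrt2\chi_k)\rho_k$ and
\[
\norm{M_L^{-1}(b-A\hat x^{(k)})}\le\gamma\bigl(2\rho_k+\min\{\chi_k\rho_k,\ \lambda\norm{\hat y^{(k)}}\}\bigr).
\]
\item[(ii)] Let $\mu=2\lambda$. Then $\lambda\norm{\hat y^{(k)}}\le6\rho_k$ and
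\[
\norm{M_L^{-1}(b-A\hat x^{(k)})}\le6\gamma\rho_k .
\]
\item[(iii)] However $\hat y^{(k)}$ is chosen, \eqref{eq:A4} admits an error $\Delta x$ for which
\[
\norm{M_L^{-1}(b-A\hat x^{(k)})}\ge\frac1{\sqrt2}\min_y\bigl(\norm{r(y)}+\lambda_0\norm y\bigr),\qquad \lambda_0=\eps_x\norm{M_L^{-1}A}\norm{\hat Z_{1:k}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\hat y=\hat y^{(k)}$, and let $y_*$ attain the minimum in~\eqref{eq:rho}. By \eqref{eq:A4} and~\eqref{eq:down},
\begin{equation}\label{eq:p1}
\sqrt{1-\epsilon}\,\norm{M_L^{-1}(b-A\hat x^{(k)})}\le\norm{\tilde g-\tilde C\hat y}+\lambda\norm{\hat y}+\eta .
\end{equation}
A least squares residual is orthogonal to the range of the matrix, so
\begin{equation}\label{eq:p2}
\norm{\tilde g-\tilde C\hat y}^2+\norm{\tilde C(\hat y-y_*)}^2=\norm{\tilde g-\tilde Cy_*}^2 .
\end{equation}
If $\tilde C$ has full rank, then also
\begin{equation}\label{eq:p3}
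\lambda\norm{\hat y}+\eta\le\rho_k+\frac{\lambda}{\smin(\tilde C)}\norm{\tilde C(\hat y-y_*)} .
\end{equation}

For $\mu=0$, \eqref{eq:up} bounds both norms on the left of~\eqref{eq:p2} by $\sqrt{1+\epsilon}\,\rho_k$. Part~(i) follows from \eqref{eq:p1}, \eqref{eq:p3} and $\eta\le\rho_k$.

For $\mu=2\lambda$ we have $\smin(\tilde C)\ge\lambda$ and $\norm{\tilde g-\tilde Cy_*}\le3\sqrt{1+\epsilon}\,\rho_k$. Thus the right side of~\eqref{eq:p3} is at most $(1+3\sqrt2)\rho_k$, and that of~\eqref{eq:p1} is at most $(1+3\sqrt2\sqrt{1+\epsilon})\rho_k$. This proves~(ii).

For (iii), take $\Delta x$ of maximal length along a leading right singular vector of $M_L^{-1}A$. For one of the two signs, the squared residual norm is at least $\norm{r(\hat y)}^2+\lambda_0^2\norm{\hat y}^2$.
\end{proof}

Without preconditioning and with normalized columns, we can choose $N$ so that $\lambda/\lambda_0$ is bounded by a polynomial in $n$ and $m$. Parts (ii) and (iii) then determine, for each basis, the residual that can be guaranteed in this model, up to a polynomial factor, the factor $\gamma$ and the term $\eta=\Ou\norm b$.

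\begin{remark}
Part (i) recovers~\eqref{eq:BCM}. Take $m=k$ and the smallest admissible $N$. At a key dimension, \cite[Lemma~1]{BCM} gives $\norm{\tilde g-\tilde C\hat y}\le\Ou N\norm{\hat y}$. Then~\eqref{eq:down} yields $\rho_k\le\Ou(N\norm{\hat y}+\beta)/\sqrt{1-\epsilon}$, and (i) becomes \cite[Lemma~2]{BCM}, which implies~\eqref{eq:BCM}.
\end{remark}

\begin{remark}
It is asked in~\cite{BCM} why the coefficient norm can decrease after the basis has become numerically singular. For the damped method, $\norm{\hat y^{(k)}}\le6\rho_k/\lambda$, so large coefficients must shrink as $\rho_k$ falls. The same holds without damping as long as $\chi_k$ stays bounded.

The error model alone cannot bound $\chi_k$. Let $D$ be the diagonal matrix of column norms of $\hat C=\hat C_{1:k}$, and suppose that $\norm{\hat CD^{-1}z}<\eps_{sls}$ for a unit vector $z$. For all small $\tau>0$, the pair $\tilde g=\hat g$, $\tilde C=\hat C+(\tau\hat g-\hat CD^{-1}z)z^\top D$ satisfies~\eqref{eq:A3}. It has the arbitrarily large minimizer $D^{-1}z/\tau$. By the proof of (iii), the residual can then be arbitrarily large. This is why we either damp or stop.
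\end{remark}

\section{Backward stability for the truncated Arnoldi process}\label{sec:trunc}

We now bound $\rho_k$ without reference to the basis. Put
\[
a=\norm{M_L^{-1}}\normF A\norm{M_R^{-1}},\qquad \omega=a\norm{M_Rx}.
\]
Then $\norm\At\le a$ and
\begin{equation}\label{eq:scales}
\beta\le\omega,\qquad a\norm\bt\le\norm\At\omega,\qquad \norm{M_L}\omega\le\kappa(M_L)\kappa(M_R)\normF A\norm x .
\end{equation}
From here on we assume that the computed process satisfies
\begin{gather}
\At\hat B_{1:m}=\hat B_{1:m+1}H+E,\qquad \norm E\le\Ou a,\qquad H_{ij}=0\ \text{ unless }\ j-t<i\le j+1,\label{eq:H1}\\
\norm{\bt-\norm\bt\hat B_1}\le\Ou\beta,\qquad \norm{\hat Z_{1:m}-M_R^{-1}\hat B_{1:m}}\le\Ou\norm{M_R^{-1}},\label{eq:H2}\\
|(\hat B^\top\hat B-I)_{ij}|\le\Ou\qquad\text{for }|i-j|\le t,\label{eq:H3}
\end{gather}
where these $\Ou$ terms are below $1/(100m)$.

The first two lines are the usual rounding errors, with the preconditioners modeled as in~\eqref{eq:A1}. The third says that each vector is orthogonal to its $t$ predecessors to working accuracy. Reorthogonalization within the window enforces this at the same order of cost~\cite{DGKS}. If the new vector vanishes to working accuracy, any unit vector orthogonal to the window may replace it. Columns that are $t+1$ apart may be equal, so \eqref{eq:H3} allows $\hat B$ to be singular.

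We may assume that $H_{j+1,j}\ne0$, since a tiny change in $H$ can be absorbed into $E$. We take $N=2\sqrt m\,a$, and write $H^{(k)}$ for the leading $k\times k$ block of $H$. By \eqref{eq:rho} and~\eqref{eq:H2}, every $y\in\mathbb R^k$ satisfies
\begin{equation}\label{eq:rhoB}
\rho_k\le\norm{\bt-\At\hat B_{1:k}y}+\Ou(a\norm y+\omega).
\end{equation}

By an \emph{enclosure} we mean one of the sets
\begin{align}
\Omega&=\{\zeta\in\mathbb C:|\zeta-z|\le2\norm{\At-zI}\},\quad z\in\mathbb R,&&\text{for any }t,\label{eq:disc}\\
\Omega&=\{\tfrac43\zeta_1-\tfrac13\zeta_2:\ \zeta_1,\zeta_2\in\fov(\At)\},&&\text{for }t=2.\label{eq:mink}
\end{align}
Each is convex and contains $\fov(\At)$. Let $\Omega_d$ be the set of points within distance $d$ of $\Omega$.

\begin{lemma}\label{lem:fov}
There is $\eps_1=\Ou$ with the following property. For every enclosure $\Omega$ and every $k\le m$, there is a diagonal matrix $D$ with $D_{ii}\ge D_{11}=1$ such that
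\[
\fov(DH^{(k)}D^{-1})\subseteq\Omega_{\eps_1a}.
\]
\end{lemma}

\begin{proof}
The $j$-th column of~\eqref{eq:H1} involves at most $t+1$ consecutive basis vectors, including $\hat B_j$. By~\eqref{eq:H3} they lie within $\Ou$ of orthonormal vectors $U_i$. Hence $\norm{He_j}\le2a$ and $\At U_j=\sum_iH_{ij}U_i+\Ou a$. It follows that
\begin{equation}\label{eq:entries}
H_{ij}=\hat B_i^\top\At\hat B_j+\Ou a\qquad(j-t<i\le j+1),
\end{equation}
and that every column of $K=H^{(k)}-zI$ has norm at most $\varrho=\norm{\At-zI}+\Ou a$.

For~\eqref{eq:disc}, take $D_{ii}=2^{(i-1)/2}$. Since $K$ is upper Hessenberg, the Cauchy--Schwarz inequality gives
\[
|(Kv)_i|^2\le\Bigl(\sum_{j\ge i-1}2^{-j}\Bigr)\sum_j2^jK_{ij}^2|v_j|^2=2^{2-i}\sum_j2^jK_{ij}^2|v_j|^2 .
\]
Multiplying by $2^{i-1}$ and summing over $i$ gives $\norm{DKv}^2\le4\varrho^2\norm{Dv}^2$. Thus $\norm{DKD^{-1}}\le2\varrho$, as required.

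For~\eqref{eq:mink}, take $D=I$. Let $y\in\mathbb C^k$ be a unit vector. For $v\in\mathbb R^3$ and $0\le j\le k+1$, define
\[
w_j=v_1y_{j-1}\hat B_{j-1}+v_2y_j\hat B_j+v_3y_{j+1}\hat B_{j+1},
\]
omitting terms whose index lies outside $\{1,\dots,k\}$. Expanding gives
\[
\Phi(v):=\sum_jw_j^*\At w_j=\sum_{|i-l|\le2}c_{|i-l|}\,\bar y_iy_l\,\hat B_i^\top\At\hat B_l,\qquad (c_0,c_1,c_2)=(\norm v^2,\ v_1v_2+v_2v_3,\ v_1v_3).
\]
By~\eqref{eq:H3}, $\sum_j\norm{w_j}^2=\norm v^2(1+\Ou)$. By convexity, $\Phi(v)/\norm v^2$ therefore lies within $\Ou a$ of $\fov(\At)$.

The vectors $v=(1,2,1)$, $(1,0,-1)$ and $(1,-1,1)$ give $c=(6,4,1)$, $(2,0,-1)$ and $(3,-2,1)$, and
\[
\tfrac7{36}(6,4,1)+\tfrac1{12}(2,0,-1)-\tfrac19(3,-2,1)=(1,1,0).
\]
Since $H^{(k)}$ is tridiagonal, \eqref{eq:entries} yields
\[
y^*H^{(k)}y=\frac76\cdot\frac{\Phi(1,2,1)}6+\frac16\cdot\frac{\Phi(1,0,-1)}2-\frac13\cdot\frac{\Phi(1,-1,1)}3+\Ou a .
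\]
The two positive weights sum to $4/3$, and convexity completes the proof.
\end{proof}

We take $\eps_1>0$ large enough that $\norm E\le\eps_1a$ also holds. The next lemma represents $f(\At)\bt$ in the computed basis with controlled coefficients.

\begin{lemma}\label{lem:transfer}
Let $\Omega$ be an enclosure and $d\ge2\eps_1a$. Let $f$ be a real polynomial of degree less than $k\le m$, and put $Q=\max_{\Omega_d}|f|$. Then $y=\norm\bt f(H^{(k)})e_1$ satisfies
\[
\norm y\le3Q\norm\bt,\qquad \norm{f(\At)\bt-\hat B_{1:k}y}\le\Ou(1+\norm\At/d)\,Q\,\omega .
\]
\end{lemma}

\begin{proof}
With $D$ from Lemma~\ref{lem:fov}, put $G=DH^{(k)}D^{-1}$, $Y=\hat B_{1:k}D^{-1}$, $F=E_{1:k}D^{-1}$, $\tau=\eps_1a/d$ and
\[
X=\bmat{\At&F/\tau\\0&G}.
\]
The block diagonal part of $X$ has its field of values in $\Omega_{d/2}$. The remaining part has numerical radius $\norm{F/\tau}/2\le d/2$. So $\fov(X)\subseteq\Omega_d$, and by~\eqref{eq:CP} every block of $f(X)$ has norm at most $3Q$. Since $f(H^{(k)})e_1=D^{-1}f(G)e_1$, the bound on $y$ follows.

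By~\eqref{eq:H1}, $\At Y-YG-F$ vanishes outside its last column. Also $e_k^\top G^le_1=0$ for $l\le k-2$. Induction on $i\le k-1$ gives
\[
\At^iYe_1-YG^ie_1=\sum_{l<i}\At^{\,i-1-l}FG^le_1=\tau\,[X^i]_{12}\,e_1 .
\]
Hence $\norm{f(\At)\hat B_1-\hat B_{1:k}f(H^{(k)})e_1}\le3\tau Q$. With~\eqref{eq:H2} we obtain
\[
\norm{f(\At)\bt-\hat B_{1:k}y}\le3Q\bigl(\Ou\beta+\tau\norm\bt\bigr),
\]
and \eqref{eq:scales} finishes the proof.
\end{proof}

\begin{theorem}\label{thm:apriori}
Let $\Omega$ be an enclosure, $d\ge2\eps_1a$ and $k\le m$. Let $p$ be a real polynomial with $\deg p\le k$ and $p(0)=1$, and put
\[
\Gamma=\Bigl(1+\frac{\norm\At}d\Bigr)\Bigl(1+\norm\At\max_{\zeta\in\Omega_d}\Bigl|\frac{1-p(\zeta)}\zeta\Bigr|\Bigr).
\]
Then $\rho_k\le\norm{p(\At)\bt}+\Ou\Gamma\omega$. In particular, damped sGMRES satisfies
\[
\norm{b-A\hat x^{(k)}}\le6\gamma\Bigl(\norm{M_L}\norm{p(\At)\bt}+\Ou\,\Gamma\,\kappa(M_L)\kappa(M_R)\normF A\norm x\Bigr).
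\]
The undamped method satisfies the same bound with $2+\chi_k$ in place of $6$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:transfer} to $f(\zeta)=(1-p(\zeta))/\zeta$. The resulting $y$ satisfies $a\norm y\le3Q\norm\At\omega$ and
\[
\bt-\At\hat B_{1:k}y=p(\At)\bt+\At\bigl(f(\At)\bt-\hat B_{1:k}y\bigr).
\]
Insert this into~\eqref{eq:rhoB}, and then use Theorem~\ref{thm:any} and~\eqref{eq:scales}.
\end{proof}

The condition number of the basis has been replaced by $\Gamma$, which depends only on $\At$, $d$ and $p$. We now give conditions under which no loss remains. Write $\sigma_+=\smin(\At_+)$, $L=\log(1/\uu)$ and $\ell=1+\log(4L+4)$.

\begin{theorem}\label{thm:stable}
Let $k\le m$, and suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $t$ is arbitrary, $\norm{I-\alpha\At}\le\frac12$ for some real $\alpha$, and $k\ge\log_2(1/\uu)$.
\item[(b)] $t=1$, $\At_+$ is positive definite, $\nu:=\norm{\At_-\At_+^{-1}}<1$, and $k\ge\dfrac{8\norm\At L}{(1-\nu)\sigma_+}$.
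\item[(c)] $t=2$, $\At_+$ is positive definite, $\kappa(\At_+)<4$, and $k\ge\dfrac{99\norm\At L}{(4-\kappa(\At_+))\sigma_+}$.
\item[(d)] $t=2$, $\At_+$ is nonsingular, $\norm{\At_-}\le\sigma_+/(2\ell)$, and $k\ge14\,\ell\,\kappa(\At_+)L$.
\end{enumerate}
Then $\rho_k\le\Ou\omega$, and damped sGMRES satisfies
\[
\norm{b-A\hat x^{(k)}}\le\gamma\,\Ou\,\kappa(M_L)\kappa(M_R)\normF A\norm x .
\]
For $M_L=M_R=I$, the backward error of $\hat x^{(k)}$ is at most $\gamma\Ou$.
\end{theorem}

\begin{proof}
In each case $\kappa(\At)\le k$. Without preconditioning this gives $\normF A\norm x\le\sqrt n\,k\norm b$. By Theorem~\ref{thm:any}(ii) and~\eqref{eq:scales}, it therefore suffices to prove that $\rho_k\le\Ou\omega$.

Since $\rho_k\le\rho_0\le\norm\At\omega/a+\eta$, this is immediate if $\norm\At\le\Ou a$. We may thus assume that each term $\Ou a$ below is smaller than $\norm\At$ divided by a prescribed polynomial in $k$. In particular, our choices of $d$ satisfy $d\ge2\eps_1a$.

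\emph{Case (a).} Use~\eqref{eq:disc} with $z=1/\alpha$, and take $d=1/(k|\alpha|)$ and $p(\zeta)=(1-\alpha\zeta)^k$. Then $\norm{p(\At)}\le2^{-k}\le\uu$. On $\Omega_d$ we have $|1-\alpha\zeta|\le1+1/k$, so
\[
\Bigl|\frac{1-p(\zeta)}\zeta\Bigr|=\Bigl|\alpha\sum_{i<k}(1-\alpha\zeta)^i\Bigr|\le ek|\alpha| .
\]
As $\frac12\le|\alpha|\norm\At\le\frac32$, we get $\Gamma=O(k^2)$, and Theorem~\ref{thm:apriori} applies.

\emph{Case (b).} Here we construct the coefficients directly. Put $\kappa=\norm\At/\sigma_+$, $v_j=\hat B_j/\norm{\hat B_j}$ and $h_j=H_{j+1,j}$, and define
\[
\alpha_j=v_j^\top\At v_j\in[\sigma_+,\norm\At],\qquad \phi_j=v_j^\top\At^{-1}v_j\in[\sigma_+/\norm\At^2,\ 1/\sigma_+].
\]
By \eqref{eq:H1} and~\eqref{eq:entries}, $h_jv_{j+1}=(\At-\alpha_jI)v_j+\Ou a$. Evaluating the quadratic form of $\At^{-1}$ on both sides gives
\[
h_j^2\phi_{j+1}=\alpha_j^2\phi_j-\alpha_j\,v_j^\top\At^\top\At^{-1}v_j+\Ou a\kappa .
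\]
With $w=\At^{-1}v_j$ we have $1=\norm{\At w}\le(1+\nu)\norm{\At_+w}$. Therefore
\[
v_j^\top\At^\top\At^{-1}v_j=(\At w)^\top\At^\top w=\norm{\At_+w}^2-\norm{\At_-w}^2\ge\frac{1-\nu}{1+\nu}\ge\frac{1-\nu}2 .
\]
We may assume that the rounding term is at most $\sigma_+(1-\nu)/4$. Since $\alpha_j\phi_j\le\kappa$, it follows that
\[
(h_j/\alpha_j)^2\phi_{j+1}\le\Bigl(1-\frac{1-\nu}{4\kappa}\Bigr)\phi_j .
\]
Define $s_1=\norm\bt$, $s_{j+1}=-s_jh_j/\alpha_j$ and $y_j=s_j/\alpha_j$. Then $|s_{j+1}|\le\kappa e^{-j(1-\nu)/(8\kappa)}\norm\bt$. Hence $|s_{k+1}|\le\kappa\uu\norm\bt$ and $a\norm y\le\sqrt k\,\kappa^2\omega$. The identity
\[
y_j\At v_j=s_jv_j-s_{j+1}v_{j+1}+\Ou a|y_j|
\]
telescopes, and gives $\norm{\bt-\At\hat B_{1:k}y}\le|s_{k+1}|+\Ou(a\norm y+\omega)$. Now use~\eqref{eq:rhoB} and $\kappa\le k$.

\emph{Case (c).} Put $\delta=(4\sigma_+-\norm{\At_+})/3\in(0,\sigma_+]$, so that $k\ge33\norm\At L/\delta$. Use~\eqref{eq:mink} with $d=\delta/2$. On $\Omega_d$ we have $\re\zeta\ge\delta/2$ and $|\zeta|\le13\norm\At/6$.

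Let $p$ be the Taylor polynomial of degree $k$ of $e^{-\tau\zeta}$, where $\tau=2L/\delta$. On $\Omega_d$ we have $|e^{-\tau\zeta}|\le\uu$ and $\tau|\zeta|\le k/e^2$. The remainder is therefore at most
\[
\sum_{i>k}(e\tau|\zeta|/i)^i\le\sum_{i>k}e^{-i}\le\uu .
\]
Thus $|p|\le2\uu$ and $|(1-p)/\zeta|\le4/\delta$ on $\Omega_d$. It follows that $\Gamma=O(k^2)$, and \eqref{eq:CP} gives $\norm{p(\At)}\le6\uu$. Theorem~\ref{thm:apriori} applies.

\emph{Case (d).} Put $w=\sigma_+/\ell\le\sigma_+/2$, and use~\eqref{eq:mink} with $d=w/6$. Then $\Omega_d$ lies in the rectangle
\[
\Pi=\{\zeta:|\re\zeta|\le2\norm{\At_+},\ |\im\zeta|\le w\}.
\]
Consider $f(\zeta)=\exp(1-\cosh(\zeta/w))$, and recall that $\re\cosh z=\cosh(\re z)\cos(\im z)$. We have $f(0)=1$, and $|f|\le e$ for $|\im\zeta|\le1.5w$. On $\Pi'=\{\zeta\in\Pi:|\re\zeta|\ge\sigma_+-w\}$ we have $\re\cosh(\zeta/w)\ge e^{\ell-1}/4=L+1$, so $|f|\le\uu$ there.

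Take the ellipses with foci $\pm4\norm{\At_+}$ and semiminor axes $1.2w$ and $1.5w$. The smaller one contains $\Pi$. Their Bernstein parameters $R_1<R_2$ satisfy
\[
\log\frac{R_2}{R_1}=\operatorname{arsinh}\frac{1.5w}{4\norm{\At_+}}-\operatorname{arsinh}\frac{1.2w}{4\norm{\At_+}}\ge\delta:=\frac w{14\norm{\At_+}},
\]
and $k\delta\ge L$. The $i$-th Chebyshev coefficient of $f$ on the focal interval is at most $2eR_2^{-i}$ in modulus \cite[Theorem~8.1]{Tref}. The $i$-th Chebyshev polynomial is at most $R_1^i$ in modulus on $\Pi$. Hence the truncation $f_k$ of degree $k$ satisfies $|f-f_k|\le2e\cdot e^{-k\delta}/\delta\le6k\uu$ on $\Pi$.

Put $p=f_k+1-f_k(0)$. Then $p(0)=1$ and $|p-f|\le12k\uu$ on $\Pi$. The maximum principle gives $|(1-p)/\zeta|\le(4+12k\uu)/w$ on $\Pi$, so $\Gamma$ is bounded by a polynomial in $k$.

Finally, the boundary of $\Pi'$ has length at most $12\norm{\At_+}$, and distance at least $w$ from the spectrum of $\At_+$, which it surrounds. Since $\norm{\At_-}\le w/2$, it also surrounds the spectrum of $\At$, and $\norm{(\zeta I-\At)^{-1}}\le2/w$ on it. Cauchy's formula gives
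\[
\norm{p(\At)}\le4(1+12k)\uu\norm{\At_+}/w=\Ou,
\]
and Theorem~\ref{thm:apriori} applies.
\end{proof}

\begin{remark}
Case (c) places no restriction on the skew-symmetric part. It covers every matrix with positive definite symmetric part, once a symmetric split preconditioner has reduced the condition number of that part below $4$. Case (d) allows indefinite matrices, and in double precision its condition holds when $\norm{\At_-}\le\sigma_+/13$. As in~\eqref{eq:BCM}, the constants in $\Ou$ grow polynomially with the iteration count. The stated counts are sufficient, and we do not claim that they are optimal.
\end{remark}

\section{Stopped and restarted sGMRES without damping}\label{sec:restart}

We now set $\mu=0$. In the spirit of the condition number tests of~\cite{NT,GP}, we end the cycle just before the sketch becomes numerically singular. Let $k_*$ be the largest $k\le m$ with $\smin(\hat C_{1:k})\ge2\lambda$. If there is none, put $k_*=0$ and $\hat x^{(0)}=0$. The next theorem bounds what is lost by stopping.

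\begin{theorem}\label{thm:plain}
Let $\Omega$ be an enclosure, let $\sigma=\smin(\At)$, and put
\[
\Lambda=\max\Bigl\{1,\ \max_{\zeta\in\Omega,\ \theta\in\fov(\At)}\frac{|\zeta-\theta|}{\max\{|\theta|,\sigma/2\}}\Bigr\}.
\]
Then, for every $j\le m$, including $j>k_*$,
\[
\norm{M_L^{-1}(b-A\hat x^{(k_*)})}\le3\gamma\sqrt{j+1}\,\norm{r_G^{(j)}}+\gamma^2\,\Ou\,\kappa(\At)^2\Lambda^j\omega .
\]
\end{theorem}

\begin{proof}
Write $k=k_*$, $\kappa=\kappa(\At)$ and $d=\sigma/(2m)$. If $k\ge1$, then \eqref{eq:A3} gives $\smin(\tilde C)\ge\lambda$, so $\chi_k\le1$. By Theorem~\ref{thm:any}(i) the left side is at most $3\gamma\rho_k$, and this also holds for $k=0$. If $d<2\eps_1a$, then $\rho_0\le\Ou\kappa\omega$ by~\eqref{eq:scales}, and we are done. Assume that $d\ge2\eps_1a$.

For $i\le\min\{m,n_0\}$, let $\theta$ run over the zeros of the Arnoldi polynomial $\pi_i$, with multiplicity, and define
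\[
P_i=\prod_\theta\max\{|\theta|,\sigma/2\},\qquad \delta_i=\frac{\norm{\pi_i(\At)\bt}}{P_i},\qquad p_i(\zeta)=\prod_{|\theta|\ge\sigma/2}(1-\zeta/\theta).
\]
The polynomial $p_i$ is real. Since $\norm{(\At-\theta I)^{-1}}\le2/\sigma$ for $|\theta|<\sigma/2$, we have $\norm{p_i(\At)\bt}\le\delta_i$. On $\Omega_d$ we have $|\zeta-\theta|\le(\Lambda+1/m)\max\{|\theta|,\sigma/2\}$. Therefore
\[
|\pi_i(0)|\le P_i,\qquad \max_{\Omega_d}|\pi_i|\le e\Lambda^iP_i,\qquad \max_{\Omega_d}\Bigl|\frac{1-p_i}\zeta\Bigr|\le\frac{2ei\Lambda^i}\sigma .
\]
The last bound uses $(1-p_i)/\zeta=\sum_l\theta_l^{-1}\prod_{l'<l}(1-\zeta/\theta_{l'})$, where the $\theta_l$ are the zeros of $p_i$. Put $\delta_j^*=\min\{\delta_i:i\le\min\{j,n_0\}\}$. Theorem~\ref{thm:apriori} gives
\begin{equation}\label{eq:q1}
\rho_j\le\delta_j^*+\Ou\kappa^2\Lambda^j\omega\qquad(0\le j\le m).
\end{equation}

We claim that every polynomial $f$ of degree at most $j$ satisfies
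\begin{equation}\label{eq:q2}
\delta_j^*\,\max\Bigl\{|f(0)|,\ \frac{\max_{\Omega_d}|f|}{e\Lambda^j}\Bigr\}\le\sqrt{j+1}\,\norm{f(\At)\bt}.
\end{equation}
If $j\ge n_0$, then $\delta_j^*=0$. Otherwise write $f=\sum_{i\le j}c_i\pi_i$. The maximum on the left is at most $\sum_i|c_i|P_i$. Orthogonality and the Cauchy--Schwarz inequality give $\sum_i|c_i|P_i\delta_i\le\sqrt{j+1}\,\norm{f(\At)\bt}$. This proves~\eqref{eq:q2}.

If $j\le k$, take for $f$ the GMRES residual polynomial. Then $\delta_j^*\le\sqrt{j+1}\,\norm{r_G^{(j)}}$, as in the comparison of FOM and GMRES in~\cite{CM}. The theorem follows from $\rho_k\le\rho_j$ and~\eqref{eq:q1}.

If $j>k$, then $k<m$, and some unit vector $v\in\mathbb R^{k+1}$ has $\norm{\hat C_{1:k+1}v}<2\lambda$. The embedding, \eqref{eq:A1}, \eqref{eq:A2} and~\eqref{eq:H2} give $\norm{\At\hat B_{1:k+1}v}\le\gamma\Ou a$. Hence
\[
\norm\bt\,\norm{\hat B_{1:k+1}v}\le\gamma\Ou\kappa\omega .
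\]
The subdiagonal of $H$ has no zeros, so $v=f(H^{(k+1)})e_1$ for a real polynomial $f$ of degree at most $k$. With $Q=\max_{\Omega_d}|f|$, Lemma~\ref{lem:transfer} gives $1\le3Q$ and then $\norm{f(\At)\bt}\le\gamma\Ou\kappa Q\omega$. Now \eqref{eq:q2} at index $k$ yields $\delta_k^*\le\gamma\Ou\kappa\Lambda^k\omega$. The theorem follows from \eqref{eq:q1} at index $k$ and $\Lambda^k\le\Lambda^j$.
\end{proof}

\begin{remark}
The disc~\eqref{eq:disc} with $z=0$ gives $\Lambda\le1+4\kappa(\At)$ for every matrix and every $t$. If $\norm{I-\alpha\At}\le\nu<1$, then $z=1/\alpha$ gives $\Lambda\le\max\{1,3\nu/(1-\nu)\}$. For $\nu\le1/4$ we thus have $\Lambda=1$ and $\norm{r_G^{(j)}}\le4^{-j}\norm\bt$. In that case the undamped method reaches a preconditioned residual of $\gamma^2\Ou\omega$ in one cycle, provided that $m\ge\log_4(1/\uu)$.
\end{remark}

The restart theorem \cite[Theorem~2]{BCM} requires a key dimension in every cycle, which its authors describe as pessimistic. Like them, we view restarting as iterative refinement, but our condition involves no computed quantity.

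\begin{corollary}
Let $M_L=M_R=I$. Restart undamped sGMRES at $k_*$ in each cycle, and suppose that the error model and the embedding property hold in each cycle. Put $\psi_j=\min\{\norm{p(A)}:\deg p\le j,\ p(0)=1\}$ and
\[
\xi=\min_{j\le m}\bigl(3\gamma\sqrt{j+1}\,\psi_j+\gamma^2c(n,m)\,\uu\,\kappa(A)^3\Lambda^j\bigr),
\]
where $c$ is a sufficiently large fixed polynomial. If $\xi\le1/4$, then the iterate $\hat x_i$ after $i$ cycles satisfies
\[
\norm{b-A\hat x_i}\le(2\xi)^i\norm b+\Ou\normF A\norm x ,
\]
and its backward error is $\Ou$ once $(2\xi)^i\le\uu$.
\end{corollary}

\begin{proof}
Put $r_i=b-A\hat x_i$, and let $\hat r_i$ be its computed value. For the right-hand side $\hat r_i$ we have $\omega\le\sqrt n\,\kappa(A)\norm{\hat r_i}$. By Theorem~\ref{thm:plain}, the correction $\hat d_i$ satisfies $\norm{\hat r_i-A\hat d_i}\le\xi\norm{\hat r_i}$.

The errors in $\hat r_i$ and in the update add at most $\Ou\normF A(\norm x+\norm{\hat x_i}+\norm{\hat x_{i+1}})$. Using $\norm{\hat x_i-x}\le\norm{A^{-1}}\norm{r_i}$, we obtain
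\[
\norm{r_{i+1}}\le\xi\norm{r_i}+\Ou\kappa(A)(\norm{r_i}+\norm{r_{i+1}})+\Ou\normF A\norm x .
\]
For $c$ large enough, the factor $\Ou\kappa(A)$ is at most $\xi/2$. Then $\norm{r_{i+1}}\le2\xi\norm{r_i}+\Ou\normF A\norm x$, which gives the residual bound. For $c$ large enough, that bound also gives $\norm{\hat x_i}\ge\norm x/2$ once $(2\xi)^i\le\uu$.
\end{proof}

\section{Examples and sharpness}\label{sec:example}

We illustrate the bounds on a family that can be analyzed exactly. Fix $t\ge1$ and $R>1/3$. Let $P$ be the matrix of order $t+1$ with $Pe_i=e_{i+1}$ for $i\le t$ and $Pe_{t+1}=-e_1$. Let $J$ be the lower shift of order $m+1$. Put
\[
K=\diag(RP,\ J/3),\qquad A=I-K,\qquad b=\bmat{e_1\\e_1},\qquad M_L=M_R=I .
\]
Any $t+1$ consecutive vectors $K^jb=(R^jP^je_1,\ 3^{-j}e_{j+1})$ are orthogonal. Truncated Arnoldi therefore produces $B_{j+1}=\pm K^jb/\norm{K^jb}$. We let this basis be computed exactly, which the error model allows.

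\begin{proposition}\label{prop:example}
For all $k\le m$ and $y\in\mathbb R^k$,
\[
\kappa(B_{1:k})\ge\tfrac12(3R)^{k-t-2},\qquad \norm{b-AB_{1:k}y}\ge\tfrac23\,3^{-k}.
\]
If $R>1$, then also
\[
\norm{b-AB_{1:k}y}+\uu\norm y\ge\tfrac18\uu^{\vartheta},\qquad \vartheta=\frac{\log3}{\log(3R)}<1 .
\]
\end{proposition}

\begin{proof}
The vector $B_{j+1}$ lies within $(3R)^{-j}$ of $\pm(P^je_1,0)$, and $P^{t+1}=-I$. For $k\ge t+2$, columns $k-t-1$ and $k$ therefore agree up to sign to within $2(3R)^{-(k-t-2)}$. This proves the first bound, which is trivial for smaller $k$.

Write $B_{1:k}y=\sum_jc_jK^jb$, with $c_j=0$ for $j\ge k$, and set $c_{-1}=1$. Then $|c_j|\le R^{-j}\norm y$, and the residual is $r=\sum_{j=0}^k(c_{j-1}-c_j)K^jb$. Its second block shows that $|c_{j-1}-c_j|\le3^j\norm r$. Summing these inequalities gives, for every $j\ge0$,
\[
1\le\tfrac32\,3^j\norm r+|c_j| .
\]
The choice $j=k$ proves the second bound. For the third, take the least $j$ with $(3R)^j\ge1/\uu$. Then $|c_j|\le3^j\uu\norm y$ and $3^j\le3\uu^{-\vartheta}$.
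\end{proof}

\subsection{Below the thresholds}
For $t=1$ we have $\norm{A_-A_+^{-1}}\le\max\{R,1/2\}$, with equality when $R\ge1/2$. For $t=2$, the first block of $A_+$ has eigenvalues $1+R$ and $1-R/2$, and the second has its spectrum in $[2/3,4/3]$. Thus for $R<1$, Theorem~\ref{thm:stable}(b) or~(c) gives a backward error of $\gamma\Ou$.

By Proposition~\ref{prop:example}, any valid residual bound of the form $\Ou\kappa(B_{1:k})$ is at least a constant times
\[
\max\{3^{-k},\ \uu(3R)^k\}\ge\uu^{\log3/\log(9R)} .
\]
For $R$ near $1$, the bound~\eqref{eq:BCM} can therefore certify at most about half of the digits.

\subsection{Above the thresholds}
Let $R>1$. By Proposition~\ref{prop:example} and Theorem~\ref{thm:any}(iii), the model admits a residual of at least $\uu^\vartheta/12$. This holds at every iteration, for every sketch and every choice of coefficients. Since $\norm{\hat x}\le\norm{A^{-1}}(\norm b+\norm{b-A\hat x})$, the backward error is then at least a constant times $\uu^\vartheta/\sqrt n$. Letting $\uu\to0$, with $m$ any fixed power of $\log(1/\uu)$, rules out a bound $\Ou$.

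As $R$ decreases to $1$, we have $\norm{A_-A_+^{-1}}=R\to1$ for $t=1$, while for $t=2$
\[
\kappa(A_+)=\frac{1+R}{1-R/2}\to4,\qquad \frac{\norm{A_-}}{\smin(A_+)}=\frac{\sqrt3R/2}{1-R/2}\to\sqrt3 .
\]
Within the error model, the constants $1$ in (b) and $4$ in (c) therefore cannot be increased. The condition in (d) is sharp up to a factor of order $\log\log(1/\uu)$.

Theorem~\ref{thm:apriori} remains informative here. The polynomial
\[
p(\zeta)=(1-\zeta)^j\,\frac{(1-\zeta)^{t+1}+R^{t+1}}{1+R^{t+1}}
\]
annihilates the first block of $A$ and has $\norm{p(A)b}\le3^{-j}$. Take $z=1$ in~\eqref{eq:disc} and $d=1/m$. For $k\ge j+t+1$ we obtain $\rho_k\le3^{-j}+\Ou(2R)^j$, with a constant depending on $R$ and $t$. Balancing the two terms gives the exponent $\log3/\log(6R)$, compared with $\log3/\log(3R)$ in the lower bound.

\section{Conclusions}

The accuracy of sketched GMRES depends on the size of the coefficients needed to represent a good approximation, and this can be moderate even for a numerically singular basis. For the truncated Arnoldi process we bounded that size in terms of the matrix alone. The resulting estimates need no key dimension and contain no basis condition number. They give backward stability of the damped method up to sharp thresholds for $t=1$ and $t=2$.

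Two questions remain open. For $t\ge3$ we do not know the sharp threshold that should replace condition~(a). For the undamped method continued beyond numerical singularity, our bounds contain the factor $\chi_k$, and controlling it requires more information about the rounding errors than the worst-case model provides.

\end{document}
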